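\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Lazy OCO from One Gradient per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization over $T$ rounds with at most $S$ switches, against an oblivious adversary. The published algorithms with regret of order $T/S$ need access to every loss function in full. When only the gradient at the played point is revealed, the standard guarantee is $T/\sqrt S$. We show that, once $S$ exceeds a fixed polynomial in the dimension $d$, this one gradient is nearly as useful as the whole function, on every domain. For Lipschitz convex losses on a set of unit diameter and Gaussian width $\omega$, our algorithm has expected regret
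\[
O\Big(\sqrt T+\omega\sqrt{\log(d\log S)}\cdot T/S\Big).
\]
It needs no smoothness and respects the budget on every run. Since $\omega\le\sqrt d$, this improves even on the best published full-information bound, and on the simplex the dependence on $d$ becomes logarithmic. A lower bound for full-information players shows that the rate is optimal on every domain, up to a factor polynomial in $\log d$ and $\log\log S$.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player repeatedly picks a point $w_t$ in a convex set $W\subset\R^d$ and pays a convex loss $f_t(w_t)$. The goal is to do almost as well as the best fixed point. A basic fact about this game is that the player needs very little feedback: the single vector $\nabla f_t(w_t)$ suffices for the optimal $O(\sqrt T)$ regret.

\citet{SK} study \emph{lazy} OCO, in which the decision may change only $S$ times. Running gradient descent on $S$ equal batches of rounds gives regret $O(T/\sqrt S)$, which is optimal against an adaptive adversary \citep{Chen}. Against an oblivious adversary, randomization helps. \citet{SK} obtain $O(\sqrt T+dT/S)$ for smooth losses and prove an $\Omega(T/S)$ lower bound. \citet{AKST2} remove smoothness and replace $d$ by $\sqrt d\log T$.

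These improvements rely on much richer feedback. The algorithms maintain a density defined by the cumulative loss and couple consecutive samples from it. To do so they evaluate all past losses at points that were never played. Replacing $f_t$ by its linearization at $w_t$ does not solve the problem. The linearized losses depend on the player's coins, so they act as an adaptive adversary. Nor can the player look elsewhere for free: reading a gradient at a second point costs a switch, and by then the loss has changed.

We ask whether laziness really requires the richer feedback, and in particular whether gradient feedback must worsen the dependence on the dimension. For all budgets above a polynomial in $d$, the answer is no, up to logarithmic factors.

\subsection{Our contributions}

Let $\omega(W)=\E\max_{u\in W}z\cdot u$, with $z\sim N(0,I)$, be the Gaussian width of $W$. In this summary the diameter and the Lipschitz constant are one.

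\begin{itemize}
\item \textit{Regret upper bound with gradient feedback.} There is a universal $c$ such that, for $S\ge(2d)^c$, an algorithm that sees only $\nabla f_t(w_t)$ and never switches more than $S$ times has expected regret $O(\sqrt T+\omega(W)\sqrt{\log(d\log S)}\,T/S)$ (Theorem~\ref{thm:main}). We have $\omega(W)\le\sqrt d$ always, and $\omega(W)\le\sqrt{2\log n}$ for a polytope with $n$ vertices.

\item \textit{Optimality on every domain.} For $S\ge d$, even a player who sees each $f_t$ in full suffers regret $\Omega(\sqrt T+\omega(W)T/(S\log^3(2d)))$ (Theorem~\ref{thm:lb}). In the range of Theorem~\ref{thm:main}, the two feedback models therefore have the same minimax regret up to a factor $O(\log^3(2d)\sqrt{\log(d\log S)})$.
\end{itemize}

Table~\ref{tab} compares these bounds with earlier ones. The exponent $c$ produced by our proof is large, and we have not optimized it. For smaller budgets, batching shows that the upper bound still holds with an extra term $(2d)^{3c/2}T/S^2$. We do not determine the optimal regret with gradient feedback in that range.

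\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Regret with $S$ switches against an oblivious adversary, for convex losses.}\label{tab}
\begin{tabular}{l|l|l}
\textsc{Reference}&\textsc{Feedback}&\textsc{Regret}\\\hline\hline
Batched gradient descent&gradient&$O(T/\sqrt S)$\\
\citet{Anava}&full&$\widetilde O(\sqrt{dT}+dT/S)$\\
\citet{SK,AKST1}&full, smooth&$\widetilde O(\sqrt T+dT/S)$\\
\citet{AKST2}&full&$O(\sqrt T+\sqrt d\log T\cdot T/S)$\\
\textbf{Theorem~\ref{thm:main}}, for $S\ge(2d)^c$&\textbf{gradient}&$O(\sqrt T+\omega\sqrt{\log(d\log S)}\,T/S)$\\\hline
\citet{SK}&full&$\Omega(T/S)$\\
\textbf{Theorem~\ref{thm:lb}}, for $S\ge d$&full&$\Omega(\sqrt T+\omega T/(S\log^3(2d)))$\\\hline
\end{tabular}
\end{table}

\subsection{Key ideas and techniques}

We do not sample decisions from a distribution defined by the losses. The algorithm keeps a convex \emph{model}, which is a lower bound on the loss of each comparator relative to the player. The model is updated only $\mathrm{poly}(d,\log T)$ times. Between updates, during a \emph{phase}, it supplies a center and a local Euclidean norm.

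A player who stays at the center throughout a phase pays about $\norm\Theta^2$, where $\Theta$ is the sum of the phase's gradients. Since $\norm\Theta^2=\sum_t\norm{g_t}^2+2\sum_{s<t}g_s\cdot g_t$, all but the diagonal can be won back by betting that future gradients will agree with past ones. We place these bets in two ways. For nearby rounds we use rare and brief \emph{excursions} far from the center. They account for the leading term in the number of switches. For distant rounds we use a \emph{tracker}, which follows a slowly moving target by tiny random jumps.

For linear losses this would be enough. For convex losses, curvature can spoil the bets, and a player who never sees two gradients of the same loss cannot observe curvature directly. Our main step is to show that curvature can be certified statistically long before it costs much. For the tracker we probe the vertices of nested cross-polytopes, and convexity bounds the noise on each layer by the signal on the next. For the excursions we compare real excursions with sham ones, in which the player stays put. One comparison is mostly noise, and the next excursion may go in a new direction. We therefore pool all comparisons into a family of affine lower bounds and take their supremum. Either certificate penalizes a noticeable fraction of the plausible comparators, which pays for the phase.

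The error of a certificate grows with the distance from the center. We absorb it by slightly flattening the old model, which is large at distant points. The model then remains convex and valid on all of $W$.

\subsection{Additional related work}

\paragraph{Limited switching.} The $T/S$ rate for linear losses and experts goes back to \citet{KV} and \citet{Geulen}; \citet{AT} treat hard budgets. \citet{Jag} study convex losses with Poisson update times and obtain a weaker tradeoff. \citet{MI} extend the coupling approach to dynamic regret, again with full information. For multi-armed bandits the rate is $\widetilde\Theta(T/\sqrt S)$ \citep{Dekel}, so seeing only the played action can remove the advantage of facing an oblivious adversary.

\paragraph{Potentials.} Our potential combines Gaussian smoothing \citep{ALST} with the regularized Gibbs measure of \citet{AKST2}. Mean width serves as a potential in nested convex body chasing \citep{BKLLS}. \citet{BGMM} study how the geometry of the domain affects offline first-order complexity. The principle that a sequence with an unusually large sum must be predictable is studied by \citet{PP}.

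\paragraph{Bandit convex optimization.} Using noisy probes around a center to discard part of the domain is an idea of \citet{AFHKR}. Restarting after negative regret has accumulated appears in \citet{HL} and \citet{BLE}. Our flattening step plays a role similar to the increasing learning rate of the latter.

\section{Preliminaries}

\subsection{Problem setup}

The domain $W\subset\R^d$ is compact and convex, with diameter $D>0$. Before the game the adversary fixes convex losses $f_1,\dots,f_T$, along with a subgradient $\nabla f_t(w)$ of Euclidean norm at most $G$ at each $w\in W$. In round $t$ the player chooses $w_t\in W$. Under \emph{gradient feedback} it then observes $g_t=\nabla f_t(w_t)$ and nothing else. Under \emph{full information} it observes $f_t$. A switch is a round with $w_{t+1}\ne w_t$, and the regret is
\[
\Reg_T=\sum_{t=1}^Tf_t(w_t)-\min_{u\in W}\sum_{t=1}^Tf_t(u).
\]
In all proofs we rescale and translate so that $G=D=1$ and $0\in W$. Passing to the affine hull, we assume that $W$ has nonempty interior. Then $\omega=\omega(W)$ lies in $[1/\sqrt{2\pi},\sqrt d]$.

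\subsection{Basic definitions and tools}

Assume $T\ge(2d)^{c_2}$, and put
\[
H=d\log T,\qquad\gamma=H/\sqrt T,\qquad\varepsilon=\sqrt{H/T},\qquad\kappa=\lceil H\rceil^{c_1}.
\]
We write $X\lesssim Y$ if $X\le H^{c'}Y$ for a universal $c'$ that does not depend on $c_1$ or $c_2$. We write $X=O_H(Y)$ if $|X|\lesssim Y$. The integer $c_1$ is chosen large compared with all these hidden exponents, and then $c_2$ is chosen large compared with $c_1$. Thus $H$ is large, each power of $\kappa$ below dominates the hidden factors, and $T$ dominates the powers of $\kappa$.

Choose a multiple $\ell\ge\kappa^{40}$ of $\kappa^{22}$ such that
\[
\lambda:=\frac{\sqrt T}{2\omega\ell}\in\big[7\sqrt{\log\kappa},\,14\sqrt{\log\kappa}\big].
\]
We will often use that $\varepsilon\ell\lesssim1$, $T\lesssim\ell^2$ and $e^{-\lambda^2/2}\le\kappa^{-24}$.

For a set $J$ of rounds let $\nabla f_J=\sum_{t\in J}\nabla f_t$. The Bregman divergence $\Delta_t(u,y)=f_t(u)-f_t(y)-\nabla f_t(y)\cdot(u-y)$ is nonnegative. The subgradient inequalities at $v$ and at $y$ give
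\begin{equation}\label{eq:three}
\Delta_t(u,y)\ge(\nabla f_t(v)-\nabla f_t(y))\cdot(u-v)\qquad(u,v,y\in W).
\end{equation}

We use the inequality of \citet{Freedman}, applied coordinatewise, in the following form. Suppose martingale differences in $\R^{d+1}$ have norm at most $R$, and their conditional second moments surely sum to at most $\sigma^2$. Then for any fixed $C$, with probability at least $1-T^{-Cd}$, all partial sums have norm $\lesssim\sigma+R$.

\subsection{Models and their potential}

A \emph{model} is a continuous convex function $L\colon W\to\R$, and $L^\circ=L-\min L$. For $z\in\R^d$, let $p_z$ be the density on $W$ proportional to $e^{-V_z}$, where
\[
V_z(u)=L(u)+\frac H2\norm u^2-\frac H\omega\,z\cdot u .
\]
The potential of $L$ is
\[
\Phi(L)=-\E_{z\sim N(0,I)}\log\int_We^{-V_z(u)}\frac{du}{\mathrm{vol}(W)} .
\]

\begin{lemma}\label{lem:ends}
We have $\Phi(0)\ge-H$. If $L\le F$ and $F$ is $\gamma T$-Lipschitz, then $\Phi(L)\le\min F+2H$.
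\end{lemma}

Let $\E_L$ and $\Pr_L$ refer to the pair $(z,u)$ with $z\sim N(0,I)$ and $u\sim p_z$. Define the center $x=\E_Lu$ and the matrix $P=\E_z\mathrm{Cov}(p_z)$. The \emph{local coordinates} of $L$ represent a point $u$ by $P^{-1/2}(u-x)$ and a gradient $g$ by $P^{1/2}g$. They leave $z$ unchanged. Call a gradient \emph{admissible} if its norm in the original coordinates is at most $\gamma$. For an admissible $g$, written in local coordinates, define
\[
\phi_g(z)=1-\frac{z\cdot P^{-1/2}g}{\gamma\lambda}.
\]
This is a Gaussian variable with mean one and variance at most $\lambda^{-2}$.

\begin{lemma}\label{lem:geom}
There are universal $c_0,C_0>0$ such that, with $r=H^{-c_0}$, the following hold in the local coordinates of every model $L$.
\begin{enumerate}
\item[(a)] Admissible gradients have norm at most $\varepsilon$, and $1+\norm u\lesssim1+L^\circ(u)$ for all $u\in W$.
\item[(b)] $\Pr_L(\theta\cdot u\ge r)\ge r$ for every unit vector $\theta$. Hence $W$ contains the ball of radius $r$ about $0$.
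\item[(c)] If $N(z,u)$ is affine in each argument and $\E_LN>0$, then $\Pr_L(N\ge\frac12\E_LN)\ge r$.
\item[(d)] If $g$ is admissible, then $\E_L[\phi_g(z)u]=-2\ell g$ and $-\ell g\in W$.
\item[(e)] Let $\Theta$ be a sum of at most $T$ admissible gradients with $\norm\Theta\le r$. Let $h\ge0$ be a model and $0\le\delta\le1/6$. Then
\[
\Phi\big(L+\Theta\cdot u+h-\delta(1+L^\circ)\big)\ge\Phi(L)-C_0\norm\Theta^2+\tfrac13\E_L[1-e^{-3h}]-O_H(\delta)-T^{-2}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:geom}.

\section{Lazy OCO with Gradient Feedback}

We first describe one phase. It starts from a model $L$, works in the local coordinates of $L$, and receives losses scaled so that all gradients are admissible.

\paragraph{Notation.} Set
\[
K=2C_0+2,\qquad\rho=\frac r{12K\sqrt d},\qquad b=\kappa^{18},\qquad\pi=\frac{6Kb}\ell,\qquad m=\lceil\log_2T\rceil .
\]
Counting from the start of the phase, divide time into \emph{periods} of $\ell$ rounds. Divide periods into \emph{slots} of $\ell/\kappa^4$ rounds, and slots into \emph{blocks} $B_1,B_2,\dots$ of $b$ rounds. Losses after round $T$ are taken to be zero. For $0\le k\le m$ let
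\[
\cA_k=\Big\{\pm\frac r4\Big(1+\frac km\Big)e_i:i\le d\Big\},\qquad Q_k=\mathrm{conv}(\cA_k),\qquad\beta_k=\frac{2^{-k}\kappa^{-4}}{2d}.
\]

Slots and blocks receive independent random types. For each $1\le k\le m$ and $a\in\cA_k$, a slot is a \emph{probe of $a$} with probability $\beta_k$. Otherwise it is \emph{ordinary}. Each block of an ordinary slot is a \emph{real excursion} with probability $\pi$, a \emph{sham excursion} with probability $\pi$, and a \emph{tracking block} otherwise. In each excursion, one uniformly random round $\tau$ is marked. We set $\xi_\tau=1$ if the excursion is real and $\xi_\tau=-1$ if it is sham.

Write $\bar g_t=\nabla f_t(0)$ and $v_\tau=-\ell\bar g_\tau$. Let $I$ be the set of rounds of the phase so far, and $\cT\subseteq I$ the marked rounds. The player records the following sums of observed gradients:
\begin{itemize}
\item $g(J)$, the sum over the tracking rounds of a set $J$, and in particular $\Theta=g(I)$;
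\item $\Theta_a$, the sum over all probes of $a$;
\item $\Gamma_\tau$, for $\tau\in\cT$, the sum over the rounds that follow $\tau$ in its block.
\end{itemize}
From these it computes
\begin{gather*}
\cE=\norm\Theta^2+\sum_{\text{slots }J}\norm{g(J)}^2+\sum_i\norm{g(B_i)}^2,\qquad Z=\sum_{\tau\in\cT}\xi_\tau\,\Gamma_\tau\cdot v_\tau,\\
N(z,u)=\sum_{\tau\in\cT}\xi_\tau\,\phi_{\bar g_\tau}(z)\,\Gamma_\tau\cdot(u-v_\tau),\qquad
\cZ=\Big\{z:\norm z\le H,\ \sum_{\tau\in\cT}\phi_{\bar g_\tau}(z)_-\norm{\Gamma_\tau}\le\kappa^{-2}\Big\}.
\end{gather*}
Here $s_\pm=\max\{\pm s,0\}$. The set $\cZ$ is compact and convex, and it contains $0$.

\begin{algorithm}[ht]
\caption{One phase, in the local coordinates of the model $L$}\label{alg}
\begin{algorithmic}[1]
\FOR{blocks $i=1,2,\dots$}
\STATE $\mu_i\gets-K(\Theta+g(J))$, where $J$ is the part of the current slot that precedes $B_i$.
\STATE If $B_i$ starts a period, $y_i\gets\mu_i$. Otherwise let $q_i=\min\{1,\kappa^8\norm{\mu_i-\mu_{i-1}}\}$; with probability $q_i$ set $y_i\gets y_{i-1}+(\mu_i-\mu_{i-1})/q_i$, and else $y_i\gets y_{i-1}$.
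\STATE In a tracking block play $y_i$. In a probe of $a$ play $a$. In a sham excursion play $0$. In a real excursion play $0$ through round $\tau$, and $v_\tau$ afterwards.
\STATE At the end of a slot, exit if $\cE\ge\rho^2$, or some $\norm{\Theta_a}\ge1/\kappa$, or $Z\ge1/\kappa$, or the game is over.
\ENDFOR
\STATE If some $\norm{\Theta_a}\ge1/\kappa$, let $h(u)=\kappa\,(\Theta_a\cdot(u-a))_+$ for one such $a$.
\STATE Otherwise, if $Z\ge1/\kappa$, let $h(u)=\kappa\,(\max_{z\in\cZ}N(z,u))_+$. Otherwise let $h=0$.
\RETURN $L'(u)=L(u)+\Theta\cdot u-A+h(u)-\kappa^{-1/2}(1+L^\circ(u))$, where $A=\sum_{t\in I}g_t\cdot w_t$.
\end{algorithmic}
\end{algorithm}

The function $L'$ is again a model. The points $a$ and $v_\tau$ lie in $W$ by Lemma~\ref{lem:geom}. If $y_i\notin W$ the player uses $0$ instead; we will see that this has negligible probability. A phase is \emph{complete} if one of the three thresholds is reached. The tested statistics change by $O_H(\kappa^{-4})$ in one slot, so throughout a phase
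\begin{equation}\label{eq:stop}
\cE\le1,\qquad\norm\Theta\le r,\qquad\norm{\mu_i}\le2K\rho,\qquad\norm{\Theta_a}\le2/\kappa,\qquad Z\le2/\kappa .
\end{equation}

The full algorithm runs in \emph{stages} $j=0,1,\dots$. Stage $j$ multiplies the losses by $2^{-j}\gamma$ and starts from $L=0$. It runs phases one after another, each with fresh coins and with the model returned by the previous phase. It ends after $\lceil6C_1H/\rho^2\rceil$ complete phases, where $C_1=3K+4$.

Within a phase, the work per round is dominated by matrix-vector products. Between phases the player needs $x$ and $P$. These are averages of moments of explicit log-concave densities, and can be estimated by sampling \citep{LV}. We analyze the algorithm with their exact values.

\subsection{The regret bound}

\begin{theorem}\label{thm:main}
There are universal constants $c,C$ with the following property. For every compact convex $W\subset\R^d$ of diameter $D$ and all $(2d)^c\le S\le T$, there is an algorithm with gradient feedback that never switches more than $S$ times and satisfies
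\[
\E\Reg_T\le CG\Big(D\sqrt T+\omega(W)\sqrt{\log(d\log S)}\;\frac TS\Big)
\]
on every oblivious sequence of $G$-Lipschitz convex losses.
\end{theorem}

The theorem follows from a guarantee for a single phase, proved in Section~\ref{sec:phase}. In it, $f_t$ denotes the scaled loss and $|I|$ counts only rounds up to $T$.

\begin{lemma}\label{lem:phase}
Condition on the history before a phase. There is a random variable $M$ with $\E M=0$ and $|M|\le T$ such that, with probability at least $1-T^{-9}$,
\begin{align}
L'(u)-L(u)&\le\sum_{t\in I}\big(f_t(u)-f_t(w_t)\big)\qquad\text{for all }u\in W,\label{eq:valid}\\
\Phi(L')-\Phi(L)&\ge\rho^2\,\mathbf 1\{\text{the phase is complete}\}-\tfrac12\rho^2-3K\varepsilon^2|I|-M.\label{eq:progress}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, for $T\ge(2d)^{c_2}$, the algorithm above has expected regret $O(\sqrt T)$ and makes $O(\omega\sqrt{T\log H})$ switches.

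If $2^j\ge T$, every sum of gradients in stage $j$ has local norm at most $\varepsilon$, so no threshold is reached. Hence there are at most $m+1$ stages and $O_H(1)$ phases.

\emph{Regret.} Suppose \eqref{eq:valid} and \eqref{eq:progress} hold in all phases. This has probability at least $1-T^{-8}$. Fix a stage $j$, and let $F(u)=\sum_t(f_t(u)-f_t(w_t))$ over its scaled losses. Its scaled regret is $R_j=-\min F$. Let $n_j$ be its number of complete phases and $M_j$ the sum of its variables $M$. By \eqref{eq:valid}, its final model is at most $F$. At most one phase is incomplete, and $\varepsilon^2T=H$. So Lemma~\ref{lem:ends} and \eqref{eq:progress} give
\[
R_j\le3H+3KH-\tfrac12\rho^2(n_j-1)+M_j\le C_1H-\tfrac12\rho^2n_j+M_j .
\]
For every stage before the last one, $j^*$, this is at most $-2C_1H+M_j$. Regret is subadditive over intervals, so
\[
\gamma\Reg_T\le\sum_j2^jR_j\le2^{j^*}C_1H-2C_1H(2^{j^*}-1)+\sum_j2^jM_j\le C_1H+\sum_j2^jM_j .
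\]
The last sum has mean zero. Both $\Reg_T$ and $\gamma^{-1}\sum_j2^jM_j$ are surely at most $T^4$ in absolute value. Therefore $\E\Reg_T\le C_1\sqrt T+1$.

\emph{Switches.} There are at most $T/\ell+O_H(1)\le2T/\ell$ periods. We charge one switch to the start of each period, two to each probe, three to each excursion, and one to each jump in line~3. In expectation a period has at most one probe and at most $12K$ excursions.

The definition of $\mu_i$ gives $\sum_i\norm{\mu_i-\mu_{i-1}}\le3K\sum_i\norm{g(B_i)}$, both within a phase and within a period. By Cauchy--Schwarz and $\cE\le1$, each phase therefore has
\[
\sum_iq_i\le3K\kappa^8\sqrt{2T/b}\lesssim\sqrt T/\kappa .
\]
Over all phases this is at most $\sqrt T\le T/\ell$. By Freedman's scalar inequality, the number of switches is $O(T/\ell)=O(\omega\sqrt{T\log H})$ with probability at least $1-1/T$. We freeze the decision if this bound is reached. This enforces the bound on every run and adds $O(1)$ to the expected regret.

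\emph{General budgets.} Let $\Lambda=C'\omega\sqrt{\log(d\log S)}$ for a large universal $C'$, and let $T'=\min\{T,\lfloor S^2/\Lambda^2\rfloor\}$. For large $c$ we have $(2d)^{c_2}\le T'\le S^2$. Group the rounds into $T'$ batches of at most $2T/T'$ rounds, and run the algorithm on the batch losses. The gradient of a batch loss at the played point is the sum of the observed gradients. There are $O(\omega\sqrt{T'\log(d\log T')})\le S$ switches, and the expected regret is $O(T/\sqrt{T'})=O(\sqrt T+\Lambda T/S)$.
\end{proof}

\subsection{Analysis of a phase}\label{sec:phase}

Condition on the history before the phase. Because the adversary is oblivious, the vectors $\bar g_t$, $\nabla f_t(a)$ and $\nabla f_t(v_\tau)$ are now deterministic, for all $t$, $a$ and $\tau$. Let $\bar g(J)=\sum_{t\in J}\bar g_t$, and let $\tilde g(J)$ be the same sum restricted to tracking rounds. Define
\[
U=\sum_{\text{excursions }B_i}\bar g(B_i),\qquad Z_0=\sum_{\tau\in\cT:\,\xi_\tau=-1}\Gamma_\tau\cdot v_\tau .
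\]
Let $N^+$ be defined like $N$, with $\phi_{\bar g_\tau}(z)_+$ in place of $\phi_{\bar g_\tau}(z)$. Sums over $J$ below range over the slots of $I$.

\begin{lemma}\label{lem:good}
With probability at least $1-T^{-9}$, the following hold for every initial segment $I$ of the phase that consists of whole slots.
\begin{enumerate}
\item[(i)] $\norm{y_i-\mu_i}\lesssim\kappa^{-4}$ for every block. In particular $y_i\in Q_0\subseteq W$.
\item[(ii)] $\sum_J\norm{\bar g(J)}^2\lesssim1+\sum_J\norm{\tilde g(J)}^2$.
\item[(iii)] $\norm{\Theta_a-\beta_k\nabla f_I(a)}\lesssim\big(\beta_k\sum_J\norm{\nabla f_J(a)}^2\big)^{1/2}+\kappa^{-4}$ for all $k\ge1$ and $a\in\cA_k$.
\item[(iv)] $|\cT|\lesssim\ell$. Moreover $U$, $Z_0$ and the coefficients of $N^+(z,\cdot)$, for all $\norm z\le H$, are within $O_H(\kappa^{-2})$ of their means. The means are taken for the fixed segment $I$, given the slot types.
\end{enumerate}
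\end{lemma}
\begin{proof}
(i) Within a period, $y_i-\mu_i$ is a martingale started at zero. Its increments $\zeta_i$ have norm at most $\kappa^{-8}$ and conditional second moment at most $\kappa^{-8}\norm{\mu_i-\mu_{i-1}}$. These moments sum to at most $3K\varepsilon\ell\kappa^{-8}\lesssim\kappa^{-8}$. Freedman's inequality gives the bound. By \eqref{eq:stop}, $\norm{y_i}\le3K\rho=r/(4\sqrt d)$, which is the inradius of $Q_0$.

For the other parts, draw all types and marks in advance, up to the end of the game. Fix a deterministic $I$, and take a union bound over $I$ at the end. Each quantity is then a sum of independent terms.

(ii) A block is tracking with a fixed probability of at least $1/2$, so $\E\norm{\tilde g(J)}^2\ge\norm{\E\tilde g(J)}^2\ge\frac14\norm{\bar g(J)}^2$. The variables $\norm{\tilde g(J)}^2$ lie in $[0,1]$. Apply the multiplicative Chernoff bound.

(iii) Apply Freedman's inequality, using $\norm{\nabla f_J(a)}\le\varepsilon\ell\kappa^{-4}\lesssim\kappa^{-4}$.

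(iv) The expected number of excursions is $O(T/\ell)\lesssim\ell$, and the Chernoff bound controls $|\cT|$. Since $\norm{v_\tau}\le\varepsilon\ell\lesssim1$, each excursion contributes $O_H(b/\ell)$ to each sum. The variances are thus $\lesssim b^2/\ell\le\kappa^{-4}$. For $N^+$, take a union bound over a $T^{-2}$-net of the ball $\norm z\le H$, which has $T^{O(d)}$ points. The coefficients and their means are $O_H(T)$-Lipschitz in $z$, so the bound extends to the whole ball.
\end{proof}

From now on we work on this event, and $I$ is the whole phase. Define
\[
\Omega_k=\sum_{t\in I}\sup_{y\in Q_k}\norm{\nabla f_t(y)-\bar g_t}\qquad(0\le k\le m).
\]
The next lemma says that the losses are close to linear near the center for as long as the phase lasts.

\begin{lemma}\label{lem:flat}
We have $\Omega_0\lesssim\kappa^3$ and $\norm U\lesssim\kappa^{-2}$. Also, $\norm{\Theta_a-\beta_k\nabla f_I(a)}\lesssim\kappa^{-2}$ for all $k\ge1$ and $a\in\cA_k$.
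\end{lemma}
\begin{proof}
Fix $k\ge1$. The function $\Delta_t(\cdot,0)$ is convex and nonnegative, and the points of $\cA_k$ sum to zero. Hence
\[
\max_{u\in Q_k}\Delta_t(u,0)\le\sum_{a\in\cA_k}\Delta_t(a,0)\le\sum_{a\in\cA_k}(\nabla f_t(a)-\bar g_t)\cdot a=\sum_{a\in\cA_k}\nabla f_t(a)\cdot a .
\]
For $y\in Q_{k-1}$, the ball of radius $r/(4m\sqrt d)$ about $y$ lies in $Q_k$. The vector $\nabla f_t(y)-\bar g_t$ is a subgradient of $\Delta_t(\cdot,0)$ at $y$, so its norm is at most $4m\sqrt d/r$ times this maximum. Summing over $t$ gives
\begin{equation}\label{eq:layer}
\Omega_{k-1}\lesssim\sum_{a\in\cA_k}\nabla f_I(a)\cdot a\lesssim\max_{a\in\cA_k}\norm{\nabla f_I(a)} .
\end{equation}

Every gradient sum over a slot has norm $\lesssim\kappa^{-4}$. Therefore
\[
\sum_J\norm{g(J)-\tilde g(J)}^2\lesssim\kappa^{-4}\Omega_0,\qquad\sum_J\norm{\nabla f_J(a)-\bar g(J)}^2\lesssim\kappa^{-4}\Omega_k\quad(a\in\cA_k).
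\]
Together with $\cE\le1$, $\Omega_0\le\Omega_k$ and Lemma~\ref{lem:good}(ii), these give $\sum_J\norm{\nabla f_J(a)}^2\lesssim1+\kappa^{-4}\Omega_k$. Let $X=\max_{0\le k\le m}\beta_k\Omega_k$. Lemma~\ref{lem:good}(iii) now yields
\begin{equation}\label{eq:noise}
\norm{\Theta_a-\beta_k\nabla f_I(a)}\lesssim\kappa^{-2}(1+\sqrt X).
\end{equation}
By \eqref{eq:stop}, \eqref{eq:layer} and \eqref{eq:noise}, $\beta_{k-1}\Omega_{k-1}\lesssim\kappa^{-1}+\kappa^{-2}\sqrt X$ for $1\le k\le m$. For the outermost layer, $\Omega_m\le2\varepsilon T$ gives $\beta_m\Omega_m\le\kappa^{-4}$. So $X\lesssim\kappa^{-1}+\kappa^{-2}\sqrt X$, which forces $X\lesssim\kappa^{-1}$. This proves the claims about $\Omega_0$ and $\Theta_a$.

Finally, the sum of $\bar g_t$ over ordinary slots is $\tilde g(I)+U$. Lemma~\ref{lem:good}(iv) thus gives $\norm{U-2\pi(\tilde g(I)+U)}\lesssim\kappa^{-2}$. Since $\norm{\tilde g(I)}\le\norm\Theta+\Omega_0\lesssim\kappa^3$ and $\pi\lesssim\kappa^{-22}$, the bound on $U$ follows.
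\end{proof}

Next we show that the bets win back the second-order cost of the phase.

\begin{lemma}\label{lem:gain}
There is a random variable $M$ with $\E M=0$ and $|M|\le T$ such that, on the event of Lemma~\ref{lem:good},
\[
A\le-\tfrac K2\cE+3K\varepsilon^2|I|+M+O_H(\kappa^{-1}).
\]
\end{lemma}
\begin{proof}
Splitting the rounds by type,
\begin{equation}\label{eq:A}
A=\sum_ig(B_i)\cdot\mu_i+Z_0+\sum_ig(B_i)\cdot(y_i-\mu_i)+Z+\sum_a\Theta_a\cdot a .
\end{equation}
The last two terms are at most $O_H(\kappa^{-1})$ by \eqref{eq:stop}. Expanding $\norm\Theta^2$ and each $\norm{g(J)}^2$ into blocks gives the identity
\[
\sum_ig(B_i)\cdot\mu_i=-\frac K2\cE+\frac{3K}2\sum_i\norm{g(B_i)}^2 .
\]
Let $\sum'$ range over the blocks of ordinary slots. By Lemma~\ref{lem:good}(iv), $Z_0$ is within $O_H(\kappa^{-2})$ of
\[
-\frac{\pi\ell}b\,{\sum_i}'\sum_{\tau<t\text{ in }B_i}\bar g_\tau\cdot\bar g_t\le-3K{\sum_i}'\norm{\bar g(B_i)}^2+3K\varepsilon^2|I| .
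\]
Also $\sum_i\norm{g(B_i)}^2\le2\sum_i'\norm{\bar g(B_i)}^2+4b\varepsilon\Omega_0$, and $b\varepsilon\Omega_0\lesssim\kappa^{-19}$. So the first two terms of \eqref{eq:A} total at most $-\frac K2\cE+3K\varepsilon^2|I|+O_H(\kappa^{-2})$.

In the third term, replacing $g(B_i)$ by $\tilde g(B_i)$ changes the sum by at most $\Omega_0\max_i\norm{y_i-\mu_i}\lesssim\kappa^{-1}$. Recall the increments $\zeta_j$ of $y_j-\mu_j$, with $\zeta_j=0$ at the start of a period. Define
\[
M=\sum_{j:\,B_j\subseteq I}\zeta_j\cdot\sum_{i\ge j\text{ in the period of }j}\tilde g(B_i).
\]
The inner sum runs to the end of the period even if the phase ends earlier, using the types drawn in advance. Given all types, the inner sums are deterministic. Whether $B_j\subseteq I$ is decided before $\zeta_j$ is drawn. Hence $\E M=0$, where the expectation is over all outcomes. Each term is $O_H(\kappa^{-8})$, so $|M|\le T$. Finally, $M$ differs from $\sum_{B_i\subseteq I}\tilde g(B_i)\cdot(y_i-\mu_i)$ only through the remainder of the last period. That difference is at most $\varepsilon\ell\max_i\norm{y_i-\mu_i}\lesssim\kappa^{-4}$.
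\end{proof}

It remains to justify the penalty $h$. Define the anchor $s_t$ to be $0$ in excursion blocks and $w_t$ in all other rounds, and let
\[
\cD(u)=\sum_{t\in I}\Delta_t(u,s_t)\ge0 .
\]
By \eqref{eq:stop} and Lemma~\ref{lem:flat},
\begin{equation}\label{eq:anchor}
\Big\lVert\sum_{t\in I}\nabla f_t(s_t)-\Theta\Big\rVert=\Big\lVert U+\sum_a\Theta_a\Big\rVert\lesssim\kappa^{-1}.
\end{equation}

\begin{lemma}\label{lem:cert}
For all $u\in W$, $h(u)\le\cD(u)+O_H(\kappa^{-1})(1+\norm u)$. If some $\norm{\Theta_a}\ge1/\kappa$, or if $Z\ge1/\kappa$, then $\frac13\E_L[1-e^{-3h}]\ge\rho^2$.
\end{lemma}
\begin{proof}
If neither threshold is reached, then $h=0$ and there is nothing to prove. Otherwise, for the second claim it suffices to show $\Pr_L(h\ge r/2)\ge r/2$, because $\frac r6(1-e^{-3r/2})\ge r^2/12\ge\rho^2$.

\emph{Case 1: $h$ comes from a probe point $a\in\cA_k$.} Summing \eqref{eq:three} with $v=a$ gives
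\[
\cD(u)\ge\Big(\nabla f_I(a)-\sum_{t\in I}\nabla f_t(s_t)\Big)\cdot(u-a).
\]
Multiply by $\kappa\beta_k\le\kappa^{-3}$ and use Lemma~\ref{lem:flat} and \eqref{eq:anchor}. This gives
\[
\kappa\,\Theta_a\cdot(u-a)\le\cD(u)+O_H(\kappa^{-1})(1+\norm u),
\]
and the first claim follows because $\cD\ge0$. Since $\kappa\norm{\Theta_a}\ge1$ and $\norm a\le r/2$, Lemma~\ref{lem:geom}(b) gives $\Pr_L(h\ge r/2)\ge r$.

\emph{Case 2: $h$ comes from the excursions.} Fix $z\in\cZ$. Real and sham excursions are equally likely. So the mean of $N^+(z,u)$ in Lemma~\ref{lem:good}(iv) is
\[
\frac\pi b\,{\sum_i}'\sum_{\tau<t\text{ in }B_i}\phi_{\bar g_\tau}(z)_+\,(\nabla f_t(v_\tau)-\bar g_t)\cdot(u-v_\tau)
\le\pi(1+H)\,{\sum_i}'\sum_{t\in B_i}\Delta_t(u,0).
\]
The inequality uses \eqref{eq:three} and $\phi_{\bar g_\tau}(z)\le1+H$. Next,
\[
\Delta_t(u,0)=\Delta_t(u,s_t)-\Delta_t(0,s_t)+(\nabla f_t(s_t)-\bar g_t)\cdot u,
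\]
and $s_t\in Q_0$ in ordinary slots. So the last double sum is at most $\cD(u)+\Omega_0\norm u$. The definition of $\cZ$ gives $|N(z,u)-N^+(z,u)|\lesssim\kappa^{-2}(1+\norm u)$. Altogether,
\[
N(z,u)\le\pi(1+H)\big(\cD(u)+\Omega_0\norm u\big)+O_H(\kappa^{-2})(1+\norm u).
\]
Multiply by $\kappa$, maximize over $z\in\cZ$, and use $\pi\lesssim\kappa^{-22}$ and $\Omega_0\lesssim\kappa^3$. This proves the first claim.

For the second claim, hold the data of the phase fixed and draw $(z,u)$ from $\Pr_L$. By Lemma~\ref{lem:geom}(d), $\E_L[\phi_{\bar g_\tau}(z)(u-v_\tau)]=v_\tau$. Hence $\E_LN=Z\ge1/\kappa$, and Lemma~\ref{lem:geom}(c) gives $\Pr_L(\kappa N\ge1/2)\ge r$. On the other hand, $\E_z\phi_{\bar g_\tau}(z)_-\le e^{-\lambda^2/2}\le\kappa^{-24}$ and $\sum_\tau\norm{\Gamma_\tau}\le b\varepsilon|\cT|\lesssim\kappa^{18}$. By Markov's inequality,
\[
\Pr(z\notin\cZ)\le\Pr(\norm z>H)+O_H(\kappa^{-4})\le r/2 .
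\]
When $z\in\cZ$ we have $h(u)\ge\kappa N(z,u)$. So $\Pr_L(h\ge1/2)\ge r/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
In every round,
\[
f_t(u)-f_t(w_t)\ge\Delta_t(u,s_t)+\nabla f_t(s_t)\cdot u-g_t\cdot w_t .
\]
This is an identity when $s_t=w_t$. When $s_t=0$ it is the inequality $f_t(0)\ge f_t(w_t)-g_t\cdot w_t$. Sum over $t$ and apply \eqref{eq:anchor} and Lemma~\ref{lem:cert}:
\[
\sum_{t\in I}\big(f_t(u)-f_t(w_t)\big)\ge h(u)+\Theta\cdot u-A-O_H(\kappa^{-1})(1+\norm u).
\]
By Lemma~\ref{lem:geom}(a), the error term is at most $\kappa^{-1/2}(1+L^\circ(u))$. This proves \eqref{eq:valid}.

Lemma~\ref{lem:geom}(e) with $\delta=\kappa^{-1/2}$ and Lemma~\ref{lem:gain} give
\[
\Phi(L')-\Phi(L)\ge\tfrac K2\cE-C_0\norm\Theta^2+\tfrac13\E_L[1-e^{-3h}]-3K\varepsilon^2|I|-M-O_H(\kappa^{-1/2}).
\]
Here $\frac K2\cE-C_0\norm\Theta^2\ge\cE$, and the final error is at most $\rho^2/2$. In a complete phase, either $\cE\ge\rho^2$ or the second claim of Lemma~\ref{lem:cert} applies. This proves \eqref{eq:progress}.
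\end{proof}

\section{Lower Bounds}

The Gaussian width in Theorem~\ref{thm:main} is not a price for limited feedback. It is needed on every domain, even with full information and a budget that holds only in expectation.

\begin{theorem}\label{thm:lb}
Let $W\subset\R^d$ be compact and convex with diameter $D$, and let $d\le S\le T$. Consider a full-information algorithm that makes at most $S$ switches in expectation on every sequence. Some oblivious sequence of $G$-Lipschitz convex losses forces
\[
\E\Reg_T=\Omega\Big(GD\sqrt T+\frac{G\,\omega(W)}{\log^3(2d)}\cdot\frac TS\Big).
\]
If $W$ is a cube, the second term can be replaced by $GD\sqrt d\,T/S$.
\end{theorem}

The proof, in Appendix~\ref{app:lb}, runs the repeated-coin construction of \citet{Geulen} and \citet{SK} in many directions one after another.

\appendix

\section{Lower Bounds: Proofs}\label{app:lb}

An \emph{$\alpha$-tree} is a complete binary tree in which each internal node carries a unit vector $e$ and two numbers $y_+\ge y_-+4\alpha$. We require that every root-to-leaf path has a point $u\in W$ with $|e\cdot u-y_\sigma|\le\alpha$ at each of its nodes, where $\sigma\in\{+,-\}$ is the branch taken.

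\begin{lemma}\label{lem:tree}
If there is an $\alpha$-tree of depth $n$ with $1\le n\le S\le T$, then every algorithm as in Theorem~\ref{thm:lb} has expected regret at least $\alpha nT/(198S)$ on some sequence.
\end{lemma}
\begin{proof}
Take integers $k,s\ge1$ with $nks\le T$. The adversary walks down the tree and spends $k$ sections of $s$ rounds at each node. Any remaining losses are zero. At a node, let
\[
\chi(w)=\frac{e\cdot w-(y_++y_-)/2}{(y_+-y_-)/2+\alpha}.
\]
In each section the adversary draws a uniform sign $\xi$ and repeats the $1$-Lipschitz loss $3\alpha|\chi(w)-\xi|$. It then takes the branch $\sigma$ given by the sign of the sum of the $k$ signs, breaking ties arbitrarily.

The point $u$ of the resulting path has $\sigma\chi(u)\in[1/3,1]$ at each node. Since $\E|\sum\xi|\ge\sqrt{k/2}$ by Khintchine's inequality, its expected loss is at most $3\alpha snk-\alpha sn\sqrt{k/2}$.

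Let $w$ be the player's first decision in a section, and let $\bar\chi$ be $\chi(w)$ clipped to $[-1,1]$. It is independent of $\xi$, so $\E|\bar\chi-\xi|=1$. The player's loss in the section is at least $3\alpha s|\bar\chi-\xi|$, minus $6\alpha s$ if it switches inside the section. Thus
\[
\E\Reg_T\ge\alpha s\big(n\sqrt{k/2}-6S\cdot\mathbf 1\{s>1\}\big).
\]
Let $k_0=\lceil98S^2/n^2\rceil\le99S^2/n^2$. If $nk_0\le T$, take $k=k_0$ and $s=\lfloor T/(nk_0)\rfloor$. The bound is then at least $\alpha sS\ge\alpha nT/(198S)$. Otherwise $\sqrt{nT}<10S$. Taking $s=1$ and $k=\lfloor T/n\rfloor$ gives at least $\alpha\sqrt{nT}/2\ge\alpha nT/(20S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Linear losses with independent random signs along a diameter give $\Omega(\sqrt T)$. A cube of unit diameter has an $\alpha$-tree of depth $d$ with $\alpha=1/(4\sqrt d)$, using one axis per level. This proves the claim for cubes.

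For general $W$ we use the theorem of \citet{MP}, in the form given by \citet[Theorem 1.5 and (2.8)]{EM}. For a symmetric convex body $Y\subset\R^d$,
\[
\omega(Y)\le C\sum_{k=1}^d\frac{\log(1+k)}{\sqrt k}\,\sup_{\dim E=k}\Big(\frac{\mathrm{vol}_k(\Pi_EY)}{\mathrm{vol}_k(B_2^k)}\Big)^{1/k},
\]
where $\Pi_E$ is the orthogonal projection onto $E$. Take $Y=W-W$. Then $\omega(Y)=2\omega$, and $\mathrm{vol}_k(\Pi_EY)\le4^k\mathrm{vol}_k(\Pi_EW)$ by \citet{RS}. Also $\mathrm{vol}_k(B_2^k)^{1/k}=\Theta(k^{-1/2})$. So some $k$-dimensional projection of $W$ has volume $\nu^k$ with $k\nu=\Omega(\omega/\log^2(2d))$.

Tile that subspace by cubes of side $\alpha=\nu/16$. The projection meets at least $16^k$ cubes, and in each coordinate their indices take at most $R=1/\alpha+2$ values. Process the coordinates in order, keeping a set of surviving cubes. Call an index heavy if at least a $1/(2R)$ fraction of the survivors have it in the current coordinate.

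If two heavy indices differ by at least four, create a node that branches on them, with $y_\pm$ the corresponding cube centers. Otherwise there are at most four heavy indices, and together they hold at least half of the survivors. In that case keep the most popular index, which holds at least an eighth.

One cube survives at the end. So a path with $n$ nodes satisfies $16^k8^{-k}(2R)^{-n}\le1$. Truncating gives an $\alpha$-tree of depth $n=\lceil k/\log_2(2R)\rceil\le d$. Since $\log R=O(\log(2d))$, we have $\alpha n=\Omega(\omega/\log^3(2d))$. Lemma~\ref{lem:tree} completes the proof.
\end{proof}

\section{Properties of the Potential}\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
For $L=0$ we have $-V_z\le\frac H\omega\max_{u\in W}z\cdot u$, which gives the first claim. For the second, let $u^*$ minimize $F$ and restrict the integral to $u^*+(W-u^*)/T$. This set has relative volume $e^{-H}$, and on it $L\le\min F+\gamma$. By Jensen's inequality and $\E z=0$, we get $\Phi(L)\le H+\min F+\gamma+H/2\le\min F+2H$.
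\end{proof}

\begin{lemma}\label{lem:lc}
Let $V$ be a model, and let $p\propto e^{-V}$ have mean $\bar u$ and covariance $\Sigma$. Then $\E_pe^{\delta V^\circ}\le(1-\delta)^{-d}$ for $0\le\delta<1$, and $\norm{\Sigma^{-1/2}(u-\bar u)}\le6d+3V^\circ(u)$ for all $u\in W$.
\end{lemma}
\begin{proof}
If $u_0$ minimizes $V$, then $(1-\delta)V^\circ(u)\ge V^\circ((1-\delta)u+\delta u_0)$. A change of variables gives $\int_We^{-(1-\delta)V^\circ}\le(1-\delta)^{-d}\int_We^{-V^\circ}$, which is the first claim.

For the second, let $\delta=1/(2d+V^\circ(u))$ and $Y\sim p$. By convexity, the density of $(1-\delta)Y+\delta u$ is at most $(1-\delta)^{-d}e^{\delta V^\circ(u)}p\le3p$. Its mean is $\bar u+\delta(u-\bar u)$. So whenever $\theta^\top\Sigma\theta=1$, we have $\delta\,\theta\cdot(u-\bar u)\le3\,\E|\theta\cdot(Y-\bar u)|\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Let $\bar u_z$ and $\Sigma_z$ be the mean and covariance of $p_z$. Call $z$ typical if $\norm z\le H$. This fails with probability at most $T^{-3}$. Since $W$ has unit diameter and contains the origin of the original coordinates,
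\begin{equation}\label{eq:osc}
|V_z^\circ-V_{z'}^\circ|\le\tfrac H\omega\norm{z-z'},\qquad|V_z^\circ-L^\circ|\le\tfrac H2+\tfrac H\omega\norm z .
\end{equation}
Lemma~\ref{lem:lc} with $\delta=1/2$ gives $\E_{p_z}(V_z^\circ)^8=O(d^8)$. Applying the second part of that lemma to $p_{z'}$ and using \eqref{eq:osc},
\[
\E_{p_z}\norm{\Sigma_{z'}^{-1/2}(u-\bar u_{z'})}^8\lesssim(1+\norm{z-z'})^8\qquad\text{for all }z,z'.
\]
In particular, $\Sigma_z\lesssim(1+\norm{z-z'})^2\,\Sigma_{z'}$ in the semidefinite order. Averaging over all $z$ gives $P\lesssim\Sigma_{z'}$ for typical $z'$. Averaging over typical $z'$ gives $\Sigma_z\lesssim P$ for typical $z$. Now pass to local coordinates, where $P=I$ and $\E_Lu=0$. For typical $z'$, the last display gives $\E_L\norm{u-\bar u_{z'}}^8\lesssim1$. Hence
\begin{equation}\label{eq:round}
I\lesssim\Sigma_z\lesssim I\ \text{ and }\ \norm{\bar u_z}\lesssim1\ \text{ for typical }z,\qquad\E_L\norm u^8\lesssim1 .
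\end{equation}

(a) In the original coordinates $V_z$ is $H$-strongly convex, so $\Sigma_z\preceq I/H$ \citep{BL}. An admissible gradient therefore has local norm at most $\gamma/\sqrt H=\varepsilon$. The second claim follows from Lemma~\ref{lem:lc} for $p_0$, together with \eqref{eq:osc} and \eqref{eq:round}.

(b), (c) Write $N(z,u)=(1,z)^\top Y(1,u)$, scaled so that the matrix $Y$ has unit Frobenius norm. By \eqref{eq:round}, $\E_LN^4\lesssim1$. For typical $z$, set $(a_0,a)=Y^\top(1,z)$. Then
\[
\E_{p_z}N^2=(a_0+a\cdot\bar u_z)^2+a^\top\Sigma_za\gtrsim a_0^2+\norm a^2 .
\]
Averaging over typical $z$ gives $\E_LN^2\gtrsim1$, and H\"older's inequality gives $\E_L|N|\gtrsim1$. If $\E_LN\ge0$, then $\E_LN_+\ge\frac12\E_L|N|\gtrsim1$. By the Paley--Zygmund inequality, $\Pr_L(N\ge\frac12\E_LN_+)\gtrsim1$. For large $c_0$ this proves (c), and taking $N=\theta\cdot u$ proves (b).

(d) In the original coordinates, $z\mapsto\bar u_z$ has Jacobian $\frac H\omega\Sigma_z$. Gaussian integration by parts gives $\E_L[(u-x)z^\top]=\frac H\omega P$. In local coordinates this says $\E_L[\phi_gu]=-\frac H{\omega\gamma\lambda}g=-2\ell g$.

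Let $\bar\phi$ be $\phi_g$ clipped to $[0,2]$. It is nonnegative and has mean one by symmetry, so $u_1=\E_L[\bar\phi u]\in W$. Let $u_2=\E_L[(\phi_g-\bar\phi)u]$. By Cauchy--Schwarz and \eqref{eq:round}, $\norm{u_2}\lesssim e^{-\lambda^2/4}\le\kappa^{-12}$. So $u_2\in W$ by (b), and $-\ell g=(u_1+u_2)/2\in W$.

(e) By H\"older's inequality, the change in $\Phi$ is at least
\[
-\tfrac13\E_z\log\E_{p_z}e^{-3\Theta\cdot u}-\tfrac13\E_z\log\E_{p_z}e^{-3h}-\tfrac13\E_z\log\E_{p_z}e^{3\delta(1+L^\circ)} .
\]
The second term is at least $\frac13\E_L[1-e^{-3h}]$. The third is at least $-O_H(\delta)$, by \eqref{eq:osc} and Lemma~\ref{lem:lc}.

In the first term we may replace $u$ by $u-\bar u_z$, because $\E_z\bar u_z=0$. A centered log-concave real variable $Y$ of variance $\sigma^2$ satisfies $\Pr(|Y|>t\sigma)\le e^{1-t}$ \citep{LV}. Hence $\log\E e^Y=O(\sigma^2)$ when $\sigma$ is below a universal constant. For typical $z$ and large $c_0$, \eqref{eq:round} and $\norm\Theta\le r$ let us apply this to $Y=-3\Theta\cdot(u-\bar u_z)$. Typical $z$ therefore contribute at least $-C_0\,\E_z[\Theta^\top\Sigma_z\Theta]=-C_0\norm\Theta^2$. For the remaining $z$ we have $|\Theta\cdot(u-\bar u_z)|\le\gamma T\le T$, so they contribute at least $-T^{-2}$.
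\end{proof}

\end{document}
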